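# Learning a Weak Flow from the Permanent: a Critical Particle Density in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a flow, given two images of identical particles, is a permanent. We ask how much of the information carried by labeled particles this permanent retains. The particles form a Poisson cloud of density $\rho$ in a large convex domain of $\mathbb R^d$, $d\ge2$. Their displacements are standard Gaussian plus a weak, slowly varying flow, and we measure the Fisher information at zero flow. We prove that there is a single critical density $\rho_c$, depending only on $d$. Below $\rho_c$, every flow can be learned asymptotically as well as if the particles were labeled. Above $\rho_c$, this holds for potential flows and for no others. We show that $\rho_c\ge(8\pi)^{-d/2}$, that $\rho_c$ is finite for $d\ge3$, and that the lower bound is exact up to a factor $O(d)$ as $d\to\infty$. For $d\ge3$, only the information about the potential part of the flow survives, per particle, as $\rho\to\infty$. Whether $\rho_c$ is finite for $d=2$ remains open.

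**Keywords:** Permanent, Learning Flow Models, Planted Matching, Fisher Information, Phase Transition

## 1. Introduction

Two consecutive images of particles in a fluid do not show which particle went where. Chertkov et al. (2010) proposed to learn the flow by summing over all assignments, which makes the likelihood a permanent. This application motivated the fractional Belief Propagation (BP) approach of Chertkov and Yedidia (2013), whose flows are parameterized by stretching, shear, rotation and diffusion. We study the question that precedes any choice of algorithm: how well can the flow be learned from the exact permanent? Three lines of earlier work bear on it.

The first concerns approximation. BP bounds the permanent from below (Gurvits, 2011). Anari and Rezaei (2019) proved that its error is at most $2^{n/2}$, and also proved the fractional upper bound conjectured by Chertkov and Yedidia. Deterministic algorithms now reach the factors $(1+\varepsilon)^n$ and $e^{o(n)}$ (Dong and Jain, 2026; Kudria et al., 2026). Statistical accuracy, however, is decided by likelihood ratios of order one, which these guarantees do not resolve.

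The second concerns recovery of the matching. With independent edge weights there is a recovery threshold. It was predicted by Chertkov et al. (2010) and Semerjian et al. (2020), and proved by Moharrami et al. (2021) and Ding et al. (2023). For particles in Euclidean space, recovery was analyzed by Kunisky and Niles-Weed (2022), Wang et al. (2022), and Schwengber and Oliveira (2024). At a fixed positive density and in a fixed dimension, close pairs of particles are always confused, so almost complete recovery is impossible.

The third concerns long cycles and hidden paths. Pollock and Ceperley (1987) expressed the superfluid density of bosons through the winding of permutation cycles. Infinite cycles were established for annealed spatial permutations by Betz and Ueltschi (2009), among others. The work closest to ours is that of Peres and Sly (2014). They found a threshold, for $d\ge3$, for detecting the deletion of one point from a Gaussian perturbed lattice. Their proof uses the unpredictable paths of Benjamini et al. (1998), as do those of Abbe et al. (2018) and Garban and Spencer (2022) for spin systems.

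We show that the Euclidean learning problem has a phase transition of its own when $d\ge3$ (Theorem 10). Below a critical density the matching errors cancel, and the labels are asymptotically worthless for learning a weak flow. Above it, every flow with vorticity loses a fraction of its information that does not tend to zero. The proof has three parts:

- An exact relation expresses the lost information through circulations around cycles. This controls low densities.
- A long unpredictable chain of particles can be matched in two ways that produce the same images. This controls high densities.
- A deformation argument shows that all non-potential flows, in all convex domains, have the same threshold.

Section 2 defines the model, and Section 3 derives the basic relations. Section 4 contains the bounds, the main theorem and two conjectures. Section 5 concludes. The bounds are proved in Appendices A, B and C.

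## 2. Technical Introduction

### 2.1 Two Images and Their Permanent

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. A particle is a pair $(x,y)$, consisting of its positions in the two images. The points $x$ form a Poisson process of density $\rho$ in $L\Omega$, where $L$ is a large real number. Independently for each particle,
$$
y=x+\theta\,v(x/L)+\xi,\qquad \xi\sim\varphi .
$$
The field $v\in L^2(\Omega;\mathbb R^d)$ is the shape of the flow, and $\theta$ is its unknown amplitude. Lengths are measured in units of the diffusion length.

We work at $\theta=0$ unless stated otherwise. A known volume-preserving linear background flow reduces to this case by applying it to the first image. At $\theta=0$ the set $\sigma$ of particles is a Poisson process with intensity
$$
\mu(x,y)=\rho\,\mathbf 1_{L\Omega}(x)\,\varphi(y-x).
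$$

The data $\mathcal D$ are the two unordered sets $\{x_i\}$ and $\{y_j\}$. Their likelihood is proportional to $\mathrm{perm}(p(\theta))$, where
$$
p_{ij}(\theta)=\varphi\big(y_j-x_i-\theta v(x_i/L)\big).
$$
Given $\mathcal D$, the set $\sigma$ is a perfect matching of the two images, with probability proportional to $\prod_{(x,y)\in\sigma}\varphi(y-x)$.

We use two standard facts about Poisson processes (Last and Penrose, 2017). The first is
$$
\mathrm{Var}\sum_{e\in\sigma}f(e)=\int f^2\,d\mu .
$$
The second is the Mecke formula, in which the sum runs over ordered tuples of distinct particles:
$$
\mathbb E\sum_{e_1,\dots,e_k\in\sigma}f(e_1,\dots,e_k;\sigma)=\int\mathbb E f\big(e_1,\dots,e_k;\sigma\cup\{e_1,\dots,e_k\}\big)\,d\mu^k .
$$

### 2.2 Information and Its Loss

If the particles were labeled, the derivative of the log-likelihood at $\theta=0$ would be
$$
T_v(\sigma)=\sum_{(x,y)\in\sigma}v(x/L)\cdot(y-x),\qquad \mathbb E\,T_v^2=\rho L^d\|v\|^2 .
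$$
Here $\|\cdot\|$ is the norm of $L^2(\Omega;\mathbb R^d)$. Without labels the derivative is
$$
\partial_\theta\log\mathrm{perm}(p(\theta))\big|_{\theta=0}=\mathbb E[T_v\mid\mathcal D].
$$

**Definition 1 (Information and loss).** The normalized Fisher information of the images, and the loss caused by the missing labels, are
$$
J_{\rho,L}(v)=\frac{\mathbb E\big(\mathbb E[T_v\mid\mathcal D]\big)^2}{\rho L^d},\qquad
\Lambda_{\rho,L}(v)=\frac{\mathbb E\,\mathrm{Var}(T_v\mid\mathcal D)}{\rho L^d}=\|v\|^2-J_{\rho,L}(v).
$$
We call $v$ *lossless* on $\Omega$ at density $\rho$ if $\Lambda_{\rho,L}(v)\to0$ as $L\to\infty$.

The Cramér–Rao bound for estimating $\theta$ is $1/(\rho L^dJ_{\rho,L}(v))$. Thus a flow is lossless when labels do not improve this bound to leading order.

Both $\sqrt J$ and $\sqrt\Lambda$ are seminorms bounded by $\|v\|$. Consequently, the lossless fields form a closed linear subspace of $L^2$. The notion is also invariant under dilation. That is, $v$ is lossless on $r\Omega$ exactly when $v(r\,\cdot)$ is lossless on $\Omega$, because the two models differ only in the value of $L$.

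A flow is *potential* if $v=\nabla\psi$ with $\psi\in H^1(\Omega)$. Since $\Omega$ is convex, this is equivalent to the vanishing of the vorticity $Dv-Dv^{\mathsf T}$ as a distribution. We write $P$ for the orthogonal projection onto the closed subspace of potential flows.

## 3. Exact Relations and Comparisons

### 3.1 Potential Flows

**Proposition 2 (Potential flows are lossless).** Every potential flow is lossless at every density. Hence, for every $v$, as $L\to\infty$,
$$
J_{\rho,L}(v)=\|Pv\|^2+J_{\rho,L}(v-Pv)+o(1). \tag{1}
$$

*Proof.* By density in $H^1(\Omega)$, it suffices to treat $\psi\in C_c^\infty(\mathbb R^d)$. The statistic
$$
F=L\sum_j\psi(y_j/L)-L\sum_i\psi(x_i/L)
$$
is a function of $\mathcal D$. By Taylor's formula, $T_{\nabla\psi}-F$ is a sum over the particles of terms bounded by $C|y-x|^2/L$. Therefore
$$
\mathbb E\,\mathrm{Var}(T_{\nabla\psi}\mid\mathcal D)\le\mathrm{Var}(T_{\nabla\psi}-F)=O(L^{d-2}).
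$$
The seminorm property then gives $\Lambda_{\rho,L}(v)=\Lambda_{\rho,L}(v-Pv)+o(1)$, which is (1). ∎

### 3.2 Loss and Cycles

Given $\mathcal D$, draw a second matching $\sigma'$ independently from the same distribution as $\sigma$. The symmetric difference $\sigma\triangle\sigma'$ is a union of disjoint cycles. Such a cycle $\mathcal C$ consists of pairs $(x_i,y_i)\in\sigma$ and $(x_{i+1},y_i)\in\sigma'$, with indices modulo some $k\ge2$. Its discrete circulation is
$$
\Delta_v(\mathcal C)=\sum_{i=1}^k\Big[v(x_i/L)\cdot(y_i-x_i)-v(x_{i+1}/L)\cdot(y_i-x_{i+1})\Big].
$$

**Proposition 3 (Cycle representation).** For all $\rho$, $L$ and $v$,
$$
\mathbb E\,\mathrm{Var}(T_v\mid\mathcal D)=\frac12\,\mathbb E\sum_{\mathcal C}\Delta_v(\mathcal C)^2. \tag{2}
$$

*Proof.* The left side equals $\frac12\mathbb E(T_v(\sigma)-T_v(\sigma'))^2$, and $T_v(\sigma)-T_v(\sigma')=\sum_{\mathcal C}\Delta_v(\mathcal C)$. Exchanging $\sigma$ and $\sigma'$ along one cycle preserves their joint weight and changes the sign of that term alone. Hence the cross terms have mean zero. ∎

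This relation is the analog, for planted matchings, of the winding formula of Pollock and Ceperley (1987).

### 3.3 Planted Chains

A *chain* is a random cyclic sequence $x_1,y_1,\dots,x_n,y_n$ that is independent of $\sigma$, has a joint density, and satisfies $x_i\in L\Omega$ for all $i$. It can be paired in two ways:
$$
e_i^+=(x_i,y_i)\qquad\text{or}\qquad e_i^-=(x_i,y_{i-1}).
$$
Let $q^\pm$ be the joint density of $e_1^\pm,\dots,e_n^\pm$. For an ordered set $S$ of indices, let $q_S^\pm$ be the corresponding marginal. Summing over ordered tuples of distinct particles, define
$$
H^\pm(\sigma)=\sum_{e_1,\dots,e_n\in\sigma}\frac{q^\pm(e_1,\dots,e_n)}{\mu(e_1)\cdots\mu(e_n)} .
$$

**Proposition 4 (Two pairings with the same images).** The function $H^\pm$ is the density of the law of $\sigma\cup\{e_1^\pm,\dots,e_n^\pm\}$ with respect to the law of $\sigma$. Moreover,
$$
\mathbb E[H^+-H^-\mid\mathcal D]=0, \tag{3}
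$$
$$
\mathbb E(H^\pm)^2=\sum_{S\subseteq[n]}\ \sum_{\iota:S\to[n]\text{ injective}}\ \int q_S^\pm(e)\,q_{\iota(S)}^\pm(e)\prod_{i\in S}\frac{de_i}{\mu(e_i)} . \tag{4}
$$
The empty set contributes $1$ to (4).

*Proof.* The first claim is the Mecke formula. Both pairings add the same points to each image. Hence $\mathbb E[H^+F]=\mathbb E[H^-F]$ for every bounded function $F$ of $\mathcal D$, which is (3).

By the first claim, $\mathbb E(H^\pm)^2=\mathbb E\,H^\pm(\sigma\cup\{e_1^\pm,\dots,e_n^\pm\})$. In the sum defining the right side, let $S$ be the set of positions filled by chain particles, and let $\iota$ record which particles fill them. The Mecke formula integrates out the remaining positions, leaving (4). ∎

### 3.4 Deformations

**Proposition 5 (Deforming the images).** Let $\Phi$ be a $1$-Lipschitz $C^2$ diffeomorphism of $\mathbb R^d$ with bounded second derivatives. Suppose that $|\det D\Phi|\ge\kappa>0$ and $\Phi(\Omega')\subseteq\Omega$. If $v$ is lossless on $\Omega$ at density $\rho$, then
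$$
\Phi^*v=(D\Phi)^{\mathsf T}\,(v\circ\Phi)
$$
is lossless on $\Omega'$ at every density $\rho'\le\kappa^2\rho$.

*Proof.* Let $\tau$ be the particle process on $L\Omega'$ at density $\rho'$, with data $\mathcal D_\tau$. Apply $\Phi_L(x)=L\Phi(x/L)$ to both positions of every particle. The image $\Phi_L\tau$ is a Poisson process. Since $\Phi_L$ does not increase distances, its intensity at $(\Phi_Lx,\Phi_Ly)$ is at most
$$
\rho'\kappa^{-2}\,\mathbf 1_{L\Omega'}(x)\,\varphi(y-x)\le\mu(\Phi_Lx,\Phi_Ly).
$$
We may therefore write $\sigma=\Phi_L\tau\cup\tau_0$, where $\tau_0$ is an independent Poisson process. The data $\mathcal D$ are a function of $(\mathcal D_\tau,\tau_0)$, so
$$
\mathbb E\,\mathrm{Var}\big(T_v(\Phi_L\tau)\mid\mathcal D_\tau\big)
=\mathbb E\,\mathrm{Var}\big(T_v(\sigma)\mid\mathcal D_\tau,\tau_0\big)
\le\mathbb E\,\mathrm{Var}\big(T_v(\sigma)\mid\mathcal D\big)=o(L^d).
$$
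Finally, $T_v(\Phi_L\tau)-T_{\Phi^*v}(\tau)$ is a sum over $\tau$ of terms bounded by $C|v(\Phi(x/L))|\,|y-x|^2/L$. Its variance is $O(L^{d-2})$. ∎

Taking $\Phi$ to be an isometry shows that losslessness is preserved by translations, rotations, restriction to a smaller domain, and lowering the density.

## 4. Information Inequalities, Special Value of $\rho$, and Conjectures

We first state the bounds at low and high density. We then show that a single value of $\rho$ separates the two regimes.

### 4.1 Bounds at Low and High Density

**Proposition 6 (Low density).** If $\rho<(8\pi)^{-d/2}$, then $\Lambda_{\rho,L}(v)=O(L^{-2})$ for every Lipschitz $v$. Consequently, every $v\in L^2$ is lossless.

The proof is in Appendix A. The condition can be written as $\int\sqrt{\rho\varphi}<1$, which is the Euclidean counterpart of the threshold of Ding et al. (2023).

**Proposition 7 (High density).** If $d\ge3$ and $Pv=0$, then
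$$
\lim_{\rho\to\infty}\ \limsup_{L\to\infty}J_{\rho,L}(v)=0 .
$$

The proof is in Appendix B. The order of the limits matters here, since the flow varies on a scale that tends to infinity while the density stays fixed.

**Proposition 8 (High dimension).** There is an absolute constant $C_*$ with the following property. If $d\ge5$ and $\rho>C_*d\,(8\pi)^{-d/2}$, then a rigid rotation on a suitable cube is not lossless.

The proof is in Appendix C.

### 4.2 The Critical Density

Let $\rho_c\in(0,\infty]$ be the supremum of the densities at which every field on $\Omega$ is lossless. This number does not depend on $\Omega$. Indeed, any other domain has a dilated and translated copy inside $\Omega$, and a field on that copy can be extended by zero.

**Proposition 9 (One vortical flow suffices).** If some non-potential flow is lossless at density $\rho$, then $\rho\le\rho_c$.

*Proof.* Small translates of the given flow are lossless on any ball compactly contained in $\Omega$. So are its mollifications, because the lossless fields form a closed subspace. Some mollification has nonzero vorticity at some point. After a translation, we have a field $w$ that is smooth on a closed ball centered at $0$ and lossless on its interior $B$ at density $\rho$. Its vorticity $A=Dw-Dw^{\mathsf T}$ satisfies $A(0)\ne0$.

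Fix $\rho'<\rho$, and choose $s<1$ with $s^{2d}\rho>\rho'$. For $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, put
$$
\Phi_t(x)=s\,(x+tX(x)).
$$
For small $|t|$, Proposition 5 shows that $\Phi_t^*w$ is lossless on $B$ at density $\rho'$. By closedness, so is
$$
\frac{d}{dt}\Phi_t^*w\Big|_{t=0}=s\,\nabla\big(w(sx)\cdot X(x)\big)+s^2A(sx)X(x).
$$
The first term is potential. Hence $A(sx)X(x)$ is lossless on $B$ at density $\rho'$ for all smooth $X$, and therefore for all $X\in L^2$.

Now restrict to $rB$ and dilate back to $B$. This shows that $A(srx)X(x)$ is lossless for all $X\in L^2$ and $0<r<1$. Letting $r\to0$, we find that $A(0)X$ is lossless for all $X$.

Choose a unit vector $u$ in the range of $A(0)$. Then $fu$ is lossless for every scalar $f\in L^2(B)$. By rotation the same holds for every unit vector, and by linearity for every field. Thus $\rho'\le\rho_c$ for every $\rho'<\rho$. ∎

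**Theorem 10 (Critical density).** In the model of Section 2, for each $d\ge2$ there is a number $\rho_c\in[(8\pi)^{-d/2},\infty]$, independent of $\Omega$, with the following properties.

1. If $\rho<\rho_c$, then $J_{\rho,L}(v)\to\|v\|^2$ for every $v\in L^2(\Omega;\mathbb R^d)$.
2. If $\rho>\rho_c$, then $J_{\rho,L}(v)\to\|v\|^2$ if and only if $v$ is potential. For every other $v$, $\liminf_{L}J_{\rho,L}(v)<\|v\|^2$.
3. If $d\ge3$, then $\rho_c<\infty$. Moreover, for every $v$,
$$
\lim_{\rho\to\infty}\ \limsup_{L\to\infty}\big|J_{\rho,L}(v)-\|Pv\|^2\big|=0 .
$$
4. If $d\ge5$, then $1\le\rho_c\,(8\pi)^{d/2}\le C_*d$. In particular, $\rho_c^{2/d}\to1/(8\pi)$ as $d\to\infty$.

*Proof.* The lower bound on $\rho_c$ is Proposition 6. Part 1 follows from the definition of $\rho_c$ and Proposition 5. Part 2 follows from Propositions 2 and 9. The limit in part 3 follows from (1) and Proposition 7. Applied to any non-potential $v$, it shows that $\rho_c<\infty$. Part 4 follows from Propositions 6 and 8. ∎

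For the linear flows considered by Chertkov and Yedidia (2013), the theorem separates strain from rotation.

**Corollary 11 (Linear flows).** Let $v(x)=Sx$. If $S$ is symmetric, then $v$ is lossless at every density. Otherwise $v$ is lossless for $\rho<\rho_c$ and is not lossless for $\rho>\rho_c$. If $d\ge3$, $S$ is antisymmetric and $\Omega$ is a ball centered at $0$, then $\limsup_LJ_{\rho,L}(v)\to0$ as $\rho\to\infty$.

*Proof.* The field $Sx$ is potential exactly when $S$ is symmetric. A rotation of a ball is divergence-free and tangent to the boundary, so $Pv=0$. ∎

Below $\rho_c$, one random matching can replace the true one. Such a matching can be approximately sampled in polynomial time (Jerrum et al., 2004).

**Corollary 12 (An efficient estimator).** Let $\rho<\rho_c$ and $v\ne0$. Draw a matching $\sigma'$ of the images with weights $p(0)$, and set
$$
\hat\theta=\frac{T_v(\sigma')}{\rho L^d\|v\|^2}.
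$$
If the true amplitude is $\theta=h(\rho L^d)^{-1/2}$ with $h$ fixed, then $(\rho L^d)^{1/2}(\hat\theta-\theta)$ converges in law to $N(0,\|v\|^{-2})$. This is the limit law of the maximum likelihood estimator with labels.

*Proof.* Put $Q=\sum_i|v(x_i/L)|^2$. Then $Q/(\rho L^d)\to\|v\|^2$ in probability. Given the first image, $T_v(\sigma)$ has law $N(\theta Q,Q)$. This proves the claim with $\sigma$ in place of $\sigma'$, and also for the labeled estimator $T_v(\sigma)/Q$.

At $\theta=0$,
$$
\mathbb E\big(T_v(\sigma)-T_v(\sigma')\big)^2=2\rho L^d\Lambda_{\rho,L}(v)=o(L^d).
$$
The labeled log-likelihood ratio is $\theta T_v-\theta^2Q/2$, so the law at amplitude $\theta$ is contiguous to the law at $0$. Hence $T_v(\sigma)-T_v(\sigma')$ is also $o(L^{d/2})$ in probability at amplitude $\theta$. ∎

### 4.3 Conjectures

Our high-density argument does not cover the plane, where the series following (8) diverges. By analogy with the Berezinskii–Kosterlitz–Thouless transition, we expect the following.

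**Conjecture 13.** The critical density is finite for $d=2$.

We also have not proved that $J_{\rho,L}$ converges above $\rho_c$. The two-fluid model of superfluidity suggests the form of the limit.

**Conjecture 14.** For $\rho>\rho_c$ there is $\alpha(\rho)\in(0,1)$ such that, for every $v$,
$$
J_{\rho,L}(v)\to\|Pv\|^2+\alpha(\rho)\,\|v-Pv\|^2 .
$$

## 5. Conclusions and Path Forward

For weak, slowly varying flows observed through Poisson particles with Gaussian noise, we have shown the following.

- Potential flows, including pure stretching and symmetric shear, never need labels.
- All other flows share one critical density, below which they do not need labels either.
- This density is finite for $d\ge3$. In high dimension it agrees, up to a factor $O(d)$, with the analog of the threshold for independent weights.

Besides the two conjectures, three problems seem most useful.

- Determine whether BP, or fractional BP for some value of its parameter, attains the labeled accuracy throughout $\rho<\rho_c$.
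- Determine how missed detections change the transition.
- Extend the analysis to several images of particles with inertia, where the likelihood is a higher-dimensional permanent.

## Appendix A. Low Density

We prove Proposition 6. Fix $\sigma$ and distinct particles $(x_1,y_1),\dots,(x_k,y_k)\in\sigma$, and put
$$
R=\prod_{i=1}^k\frac{\varphi(y_i-x_{i+1})}{\varphi(y_i-x_i)} .
$$
If these particles form a cycle of $\sigma\triangle\sigma'$ in this order, then $\sigma'$ contains all the pairs $(x_{i+1},y_i)$. Replacing those pairs by $(x_i,y_i)$ is an injection on matchings that divides the weight by $R$. The conditional probability of the cycle is therefore at most $\min(1,R)\le\sqrt R$. By the Mecke formula,
$$
\mathbb E\sum_{\mathcal C}\Delta_v(\mathcal C)^2\le\sum_{k\ge2}\rho^k\int\Delta_v^2\,\prod_{i=1}^k\sqrt{\varphi(y_i-x_i)\,\varphi(y_i-x_{i+1})}\;dx\,dy, \tag{5}
$$
where all $x_i$ range over $L\Omega$.

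Let $\ell$ be the total length of the $2k$ steps of the cycle. A constant field has zero circulation, so we may subtract $v(x_1/L)$ from $v$. This gives
$$
|\Delta_v|\le\mathrm{Lip}(v)\,\ell^2/L .
$$

We have $\sqrt\varphi=(8\pi)^{d/4}\varphi_2$, where $\varphi_2\le1$ is the density of $N(0,2I)$. Use $x_1$ and the first $2k-1$ steps as integration variables, and bound the last factor $\varphi_2$ by $1$. The last step is no longer than the sum of the other step lengths, so $\ell^4$ integrates to at most $Ck^4$. Thus (5) is at most
$$
CL^{d-2}\sum_{k\ge2}k^4\big(\rho\,(8\pi)^{d/2}\big)^k .
$$
The series converges when $\rho<(8\pi)^{-d/2}$, and (2) gives $\Lambda_{\rho,L}(v)=O(L^{-2})$. Lipschitz fields are dense in $L^2$, which proves the second claim. ∎

## Appendix B. High Density

We prove Proposition 7. The plan is to approximate $T_v$ by linear combinations of the functions $H^+-H^-$, whose conditional mean vanishes by (3).

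### B.1 Reduction to Circular Currents

Take an oriented circle $c$ and a smooth, compactly supported probability density $\zeta$ with $c+\mathrm{supp}\,\zeta\subset\Omega$. Define the smeared current
$$
j(u)=\oint\zeta(u-c)\,dc .
$$
The inner product of a field with $j$ is the circulation of its mollification around $c$. A field orthogonal to every such $j$ therefore has zero vorticity and is potential. Hence the closed span of the fields $j$ contains every $v$ with $Pv=0$.

The fields satisfying the conclusion of Proposition 7 form a closed subspace. It thus suffices to treat one $j$.

Fix $a\in(0,1)$. Below, $C$ denotes constants depending only on $d,\Omega,c,\zeta$, while $C_a$ may also depend on $a$. Neither depends on $\rho$ or $L$.

### B.2 An Unpredictable Chain

The construction adapts the multiscale paths of Häggström and Mossel (1998) to closed curves. Let $M=2n$ be the power of two for which the length of $Lc$ divided by $M$ lies in $(a/2,a]$. Let $c(t)$, $t\in\mathbb Z/M\mathbb Z$, be equally spaced points on $c$.

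For each level $l\ge0$ with $2^l\le M/4$, put $A_l=\delta a\,2^{3l/4}$. Assign independent uniform vectors in $[-A_l,A_l]^d$ to the multiples of $2^l$, and let $\eta_l(t)$ be their periodic linear interpolation. Let $z$ be independent of these vectors, with density $\zeta$. Define
$$
Z(t)=Lz+Lc(t)+\eta(t),\qquad \eta=\sum_l\eta_l .
$$

The increments of $\eta$ are bounded by $2\sqrt d\,\delta a\sum_l2^{-l/4}$. We choose $\delta=\delta(d)$ so that this is at most $a/10$. Writing $|t-t'|$ for cyclic distance, we obtain
$$
\tfrac a5\,|t-t'|\le|Z(t)-Z(t')|\le2a\,|t-t'| . \tag{6}
$$
Also, $\eta$ has mean zero and $\max_t|\eta(t)|\le C_aL^{3/4}$.

The chain is
$$
x_i=Z(2i)+U_i,\qquad y_i=Z(2i+1)+\xi_i ,
$$
where $U_i$ is uniform on $[-a,a]^d$ and $\xi_i\sim\varphi$, all independently. For large $L$, every $x_i$ lies in $L\Omega$.

### B.3 Two Independent Chains Rarely Meet

Let $Z'$ be an independent copy of $Z$. Let $\mathcal T$ be the set of points within sup-distance $2a$ of some $Z'(t)$, and put
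$$
N=\#\{i:Z(2i)\in\mathcal T\}.
$$

**Lemma 15.** For $d\ge3$ there is $b_a>0$ such that $\mathbb E[e^{b_aN}-1]\le C_aL^{2-d}$.

*Proof.* Condition on $Z'$. The set $\mathcal T$ has volume at most $C_aL$, and $Lz$ has density at most $CL^{-d}$. Hence
$$
\mathbb P(Z(t)\in\mathcal T)\le C_aL^{1-d}. \tag{7}
$$

Split the cycle of times into two halves, and take even times $t_1<\dots<t_k$ in one half, with $k\ge2$. Put $s=t_k-t_{k-1}$, and choose $l$ with $2^{l+1}\le s<2^{l+2}$. Consider the level-$l$ vector at a node nearest to $t_k$. Its weight in $Z(t_k)$ is at least $1/2$, and it does not affect $Z(t_1),\dots,Z(t_{k-1})$.

Given all the other variables, $Z(t_k)$ is therefore uniform in a cube of side between $A_l$ and $2A_l$. By (6) applied to $Z'$, this cube meets $\mathcal T$ in volume at most $C_aA_l$. Thus
$$
\mathbb P\big(Z(t_k)\in\mathcal T\ \big|\ Z(t_1),\dots,Z(t_{k-1})\big)\le C_aA_l^{1-d}\le C_a\,s^{-3(d-1)/4}. \tag{8}
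$$
The series $\sum_ss^{-3(d-1)/4}$ converges because $d\ge3$.

Let $N_1$ and $N_2$ be the contributions of the two halves to $N$. Iterating (8), using (7), and summing over the times gives
$$
\mathbb E\binom{N_r}{k}\le C_a^kL^{2-d},\qquad k\ge1,\quad r=1,2 .
$$
With $x=1/(2C_a)$, the binomial theorem yields $\mathbb E[(1+x)^{N_r}-1]\le L^{2-d}$. Since $N\le2\max(N_1,N_2)$, the lemma holds with $b_a=\frac12\log(1+x)$. ∎

### B.4 The Nonlinear Part of $H^\pm$

Put $h^\pm=\sum_iq_i^\pm/\mu$, and define $R^\pm$ by
$$
H^\pm=1+\Big(\sum_{e\in\sigma}h^\pm(e)-n\Big)+R^\pm . \tag{9}
$$
The term in parentheses has mean zero and variance $\int(h^\pm)^2d\mu$. By Proposition 4, its inner product with $H^\pm$ is also $\int(h^\pm)^2d\mu$. Therefore
$$
\mathbb E(R^\pm)^2=\mathbb E(H^\pm)^2-1-\int(h^\pm)^2\,d\mu .
$$
This is exactly the part of (4) with $|S|\ge2$.

Given $Z$, the particles $e_i^\pm$ are independent, with densities
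$$
q_i^{\pm,Z}(x,y)=(2a)^{-d}\,\mathbf 1\{|x-Z(2i)|_\infty\le a\}\,\varphi\big(y-Z(2i\pm1)\big).
$$
The Gaussian identity
$$
\int\frac{\varphi(y-u)\,\varphi(y-u')}{\varphi(y-x)}\,dy=e^{(u-x)\cdot(u'-x)}
$$
and (6) give
$$
K_{ii'}:=\int\frac{q_i^{\pm,Z}(e)\,q_{i'}^{\pm,Z'}(e)}{\mu(e)}\,de\le\frac{C_a}{\rho}\,\mathbf 1\{|Z(2i)-Z'(2i')|_\infty\le2a\}.
$$
By (6), each $i$ has a bounded number of partners $i'$. Hence $W=\sum_{i,i'}K_{ii'}\le C_aN/\rho$.

The term of (4) indexed by $(S,\iota)$ equals $\mathbb E\prod_{i\in S}K_{i\,\iota(i)}$. The terms with $|S|=k$ thus sum to at most $\mathbb EW^k/k!$. For $0\le t\le1$ and $u\ge0$ we have $e^{tu}-1-tu\le t^2(e^u-1)$. Combined with Lemma 15, this shows that for $\rho\ge\rho_0(a)$,
$$
\mathbb E(R^\pm)^2\le\mathbb E[e^W-1-W]\le C_a\,\rho^{-2}L^{2-d}. \tag{10}
$$

### B.5 The Linear Part of $H^\pm$

Put $u_i^\pm=Z(2i\pm1)-x_i$ and $w_i=x_i-Lz$. These vectors are independent of $z$, and $|u_i^\pm|\le Ca$. Integrating over $z$, we find for $x\in L\Omega$ that
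$$
\rho L^{d-1}(h^+-h^-)(x,x+\xi)=\frac1L\sum_{i=1}^n\mathbb E\left[\zeta\Big(\frac{x-w_i}{L}\Big)\frac{\varphi(\xi-u_i^+)-\varphi(\xi-u_i^-)}{\varphi(\xi)}\right]. \tag{11}
$$
We evaluate this expression using three facts.

- For $|u|\le C$, we have $\varphi(\xi-u)/\varphi(\xi)=1+u\cdot\xi$ up to an error of norm at most $C|u|^2$ in $L^2(\varphi)$. Since $n\le CL/a$, these errors contribute at most $Ca$ to (11).
- Uniformly in $i$, we have $w_i/L=c(2i)+o(1)$.
- Since $\eta$ has mean zero, $\mathbb E[u_i^+-u_i^-]=L\big(c(2i+1)-c(2i-1)\big)$.

The main term of (11) is therefore
$$
\xi\cdot\sum_i\zeta\big(x/L-c(2i)\big)\big(c(2i+1)-c(2i-1)\big),
$$
which is a Riemann sum for $\xi\cdot j(x/L)$. So (11) equals $\xi\cdot j(x/L)$ up to an error of norm at most $Ca+o(1)$ in $L^2(\varphi)$, uniformly in $x$.

Now let $G=\rho L^{d-1}(H^+-H^-)$. By (9), (10) and the preceding estimate,
$$
\mathbb E(T_j-G)^2\le\rho L^d\Big(Ca^2+\frac{C_a}{\rho}+o(1)\Big).
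$$
By (3), $\mathbb E[T_j\mid\mathcal D]=\mathbb E[T_j-G\mid\mathcal D]$. Hence
$$
\limsup_{L\to\infty}J_{\rho,L}(j)\le Ca^2+\frac{C_a}{\rho}.
$$
Letting $\rho\to\infty$ and then $a\to0$ completes the proof. ∎

## Appendix C. High Dimension

We prove Proposition 8. Write $\mathbb R^d=\mathbb R^2\times\mathbb R^m$, where $m=d-2\ge3$. The chain will follow a square in the first factor and a random walk bridge in the second.

### C.1 The Chain

Let $f$ be the uniform density on the ball of radius $\sqrt{2m}$ in $\mathbb R^m$, and let $f_s$ be its $s$-fold convolution. By Stirling's formula,
$$
b:=\|f\|_\infty\le C_0\sqrt m\,(4\pi e)^{-m/2}, \tag{12}
$$
where $C_0$ is absolute.

We use the order-$\infty$ case of the entropy power inequality of Bobkov and Chistyakov (2015). For bounded densities $p_1,\dots,p_s$ on $\mathbb R^m$, it states that
$$
\|p_1*\dots*p_s\|_\infty^{-2/m}\ge\frac1e\sum_i\|p_i\|_\infty^{-2/m}.
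$$
It gives
$$
\|f_s\|_2^2\le\|f_s\|_\infty\le b\,\min\{1,(e/s)^{m/2}\},\qquad \sum_{s\ge1}\|f_s\|_2^2\le C_1b, \tag{13}
$$
where $C_1$ is absolute because $m\ge3$. By the local central limit theorem, $f_{2n}(0)\ge c_dn^{-m/2}$.

Let $L$ be an integer, take an integer $r\in[L,2L]$, and put $n=4r$. Let $z_0,\dots,z_{2n-1}$ be the lattice points on the boundary of $[-r,r]^2$, in counterclockwise order. Let $B_t$ be the random walk from $0$ with step density $f$, conditioned on $B_{2n}=0$. Its increments are cyclically exchangeable. Let $U_t$ be uniform on $[-\frac12,\frac12]^2$ and let $V$ be uniform on $[-L,L]^m$, all independently. Define
$$
Q_t=(z_t+U_t,\ V+B_t),\qquad x_i=Q_{2i},\qquad y_i=Q_{2i+1}.
$$
All these points lie in $L\Omega$ if $\Omega$ is a centered cube that is sufficiently large in terms of $d$. Let $H_r^\pm$ be the functions of Section 3.3 for this chain.

### C.2 Its Second Moment

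We treat $H_r^+$. The estimate for $H_r^-$ is identical.

Different $x_i$ project to different unit squares, so only the identity injection contributes to (4). Every step of the chain has squared length at most $5+2m$. Thus, on the support of the chain particles,
$$
\mu\ge\mu_0:=\rho\,(2\pi)^{-d/2}e^{-m-5/2}.
$$

Let $S$ have $k\ge1$ elements, with cyclic gaps $n_1,\dots,n_k$ summing to $n$. The planar coordinates of its particles have joint density $1$ on a set of volume $1$. Their remaining coordinates $(w_l,w_l')$, $1\le l\le k$, have density
$$
\frac{\chi}{f_{2n}(0)}\prod_{l=1}^kf(w_l'-w_l)\,f_{2n_l-1}(w_{l+1}-w_l').
$$
Here $\chi$ is the conditional density of $w_1$ given the displayed increments. Because of the uniform shift $V$, we have $\chi\le(2L)^{-m}$.

Number the gaps so that $n_k$ is largest. Then $n_k\ge n/k$, and (13) gives
$$
\|f_{2n_k-1}\|_\infty/f_{2n}(0)\le C_dk^{m/2}.
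$$
Bound this factor by its supremum, and integrate over $w_1$ and the other $2k-1$ increments. The result is
$$
\int(q_S^+)^2\le C_d\,L^{-m}k^m\,b^k\prod_{l<k}\|f_{2n_l-1}\|_2^2 .
$$
The set $S$ is determined by its first element in this numbering and by $n_1,\dots,n_{k-1}$. Summing with (13), we obtain
$$
\mathrm{Var}\,H_r^+\le C_d\,nL^{-m}\sum_{k\ge1}k^m\Big(\frac{C_1b^2}{\mu_0}\Big)^k .
$$
By (12), $C_1b^2/\mu_0\le C_*d\,(8\pi)^{-d/2}/\rho$ for an absolute constant $C_*$. Under the hypothesis of Proposition 8 the series converges. Hence $\mathrm{Var}\,H_r^\pm=O(L^{3-d})$, uniformly in $r$.

### C.3 The Loss for a Rotation

Let $v(u)=(-u_2,u_1,0,\dots,0)$, and put
$$
g=\sum_{r=L}^{2L}(H_r^+-H_r^-).
$$
The summands have mean zero and depend on particles starting in disjoint regions. They are therefore independent, and $\mathbb Eg^2=O(L^{4-d})$.

By Proposition 4, $\mathbb E[(H_r^+-H_r^-)T_v]$ is the mean circulation of the chain. Write $\times$ for the planar cross product. Since $v$ is linear and the $U_t$ are independent and centered, this mean equals
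$$
\sum_i\mathbb E\big[v(x_i/L)\cdot(y_i-y_{i-1})\big]=\frac1L\sum_tz_t\times z_{t+1}=\frac{8r^2}{L}.
$$
Thus $\mathbb E[gT_v]\ge8L^2$. By (3) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,\mathrm{Var}(T_v\mid\mathcal D)\ge\frac{(\mathbb E[gT_v])^2}{\mathbb Eg^2}\ge c\,L^d ,
$$
with $c>0$ independent of $L$. Hence $v$ is not lossless. ∎
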